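# Is convex analysis needed to interpret MMSE denoising as penalized least squares regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gribonval proved that, under white Gaussian noise, the minimum mean square error (MMSE) estimator of any non-degenerate prior solves a penalized least squares problem. The penalty is smooth, the objective has a single stationary point, and the estimator is also the Maximum A Posteriori (MAP) estimator of another prior. The original proof studies the objective through its derivatives, and the shortest later proofs use convex duality for a log-partition function. This paper gives a simpler proof of the whole theorem. Integrating $e^t\geq 1+t$ against the posterior yields at once the injectivity of the estimator, its global optimality, the lower bound on the penalty, and the integrability of the new prior. These conclusions need no derivative and no convex conjugate. Smoothness and uniqueness of the stationary point then take one Jacobian and the inverse function theorem.

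## I. Introduction

A signal $x\in\mathbb R^n$ is to be recovered from $y=x+b$, where $b$ is standard Gaussian noise. One can average over the signals that might have produced $y$, or select the one that minimizes some criterion.

### A. Posterior means and penalties

Averaging under a prior $P_X$ gives the MMSE estimator $\mathbb E(X|Y=y)$. Minimizing with a penalty $\phi$ gives the *proximity operator*

$$\operatorname{prox}_\phi(y):=\arg\min_{x\in\mathbb R^n}\ \tfrac12\|y-x\|^2+\phi(x),\tag{I.1}$$

which is the MAP estimator for a prior density proportional to $e^{-\phi}$. Gribonval [4, Theorem II.2] showed that the first estimator is always an instance of the second, with an explicit penalty that generally differs from the negative log-prior.

### B. Existing proofs

The proof in [4] starts from the Stein–Tweedie formula, which expresses the estimator through $\nabla\log p_Y$, where $p_Y$ is the density of $Y$. A symmetrized double integral shows that the Jacobian is positive definite, and Rolle's theorem gives injectivity. The reparameterized objective is then differentiated along lines.

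Later arguments are organized around the convex function

$$\Lambda(y):=\tfrac12\|y\|^2+\log p_Y(y),\tag{I.2}$$

whose gradient is the estimator. Gribonval and Nikolova [7] recover the representation (I.1) from their general characterization of proximity operators [6]. The shortest route we know of computes $\nabla\Lambda$ and $\nabla^2\Lambda$, deduces strict convexity, and applies Fenchel duality to the penalty $\Lambda^*-\frac12\|\cdot\|^2$. This penalty is used by Darbon and Langlois [2] for log-concave priors, by Liu [11, Lemma 1] for compactly supported priors, and by Hurault [8, Lemma A.1]. Louchet and Moisan [12] had earlier treated the total variation prior by convex analysis.

### C. Minimizing over the observation

We fix the estimate $x$ and minimize over the *observation* $y$ the quantity $p_Y(y)e^{\|y-x\|^2/2}$. This problem can be solved without calculus, and its solution also solves (I.1).

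The ingredients are known. Averaging a likelihood ratio under the posterior is the bounding step of the EM algorithm [3], which Carreira-Perpiñán [1] applied to the mean-shift iteration on Gaussian mixtures. Related variational bounds give entropy expressions of the penalty in [9] and [11, Appendix B]. Exponential tilting and the covariance formula for the Jacobian are classical [14]. The closest statement is due to Pritchard and Parhi [13, Theorem III.2], who write the penalty as an extremum over $y$ and deduce this *from* Gribonval's theorem. Our contribution is to reverse that order: we prove the extremal property directly, in strict form, and read the theorem off it.

## II. Main results

Let $X\sim P_X$ and $B\sim\mathcal N(0,\mathbf I_n)$ be independent, let $Y=X+B$, and let $p_B$ be the density of $B$. For $y\in\mathbb R^n$, the evidence, the posterior law and the MMSE estimate are

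$$p_Y(y):=\int p_B(y-z)\,dP_X(z)>0,\qquad dP_y(z):=\frac{p_B(y-z)}{p_Y(y)}\,dP_X(z),\qquad \psi(y):=\int z\,dP_y(z).\tag{II.1}$$

Because of the Gaussian factor, $\psi(y)$ exists without any moment assumption. We call $P_X$ *non-degenerate* if no proper affine subspace of $\mathbb R^n$ has probability one. We write $\Omega:=\operatorname{Im}\psi$ and

$$r_x(y):=p_Y(y)\,e^{\|y-x\|^2/2}.\tag{II.2}$$

**Lemma II.1.** *Let $P_X$ be non-degenerate.*

1. *If $x=\psi(u)$, then $r_x(y)>r_x(u)$ for all $y\neq u$. In particular, $\psi$ is injective.*
2. *The set $\Omega$ is open, and $\psi$ and $\psi^{-1}:\Omega\to\mathbb R^n$ are $C^\infty$.*

Appendix A contains the proof. Injectivity allows us to define the penalty of [4, Eq. (II.7)]:

$$\phi(x):=\begin{cases}-\frac12\|\psi^{-1}(x)-x\|^2-\log p_Y(\psi^{-1}(x)),&x\in\Omega,\\ +\infty,&x\notin\Omega.\end{cases}\tag{II.3}$$

Set $F_y(x):=\frac12\|y-x\|^2+\phi(x)$. A *stationary point* of $F_y$ is a point of its domain $\Omega$ where its gradient vanishes.

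**Theorem II.2** (Gribonval [4]). *Let $P_X$ be non-degenerate. Then $\operatorname{prox}_\phi=\psi$, and:*

1. *$\phi$ is $C^\infty$ on $\Omega$;*
2. *for each $y\in\mathbb R^n$, $F_y$ has exactly one global minimizer and exactly one stationary point, both equal to $\psi(y)$;*
3. *$\phi\geq-\log p_Y$ on $\mathbb R^n$;*
4. *$C_\phi:=\int_{\mathbb R^n}e^{-\phi(x)}dx$ satisfies $0<C_\phi\leq1$.*

*Consequently, $\psi$ is the MAP estimator for the prior density $e^{-\phi}/C_\phi$.*

Appendix B contains the proof.

*Remark II.1.* Apart from elementary integration and calculus, the only result we use is the inverse function theorem, in the following form [10, Appendix C]. If $f:\mathbb R^n\to\mathbb R^n$ is $C^\infty$ and injective, and its Jacobian is everywhere invertible, then $f(\mathbb R^n)$ is open and $f^{-1}$ is $C^\infty$.

*Remark II.2.* The argument has a simple picture. Center a Gaussian bump $y\mapsto c\,e^{-\|y-x\|^2/2}$ at $x\in\Omega$, and raise its height $c$ until it touches the graph of $p_Y$. By Lemma II.1, contact occurs only at $\psi^{-1}(x)$, and the height is then $e^{-\phi(x)}$. The top of the bump lies under $p_Y$, which is why $e^{-\phi}$ is integrable.

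## III. Worked example

Take $n=1$ and $X=\pm a$ with equal probabilities, where $a>0$. Then $\psi(y)=a\tanh(ay)$, $\Omega=(-a,a)$, and

$$r_x(y)=\frac{e^{(x^2-a^2)/2}}{\sqrt{2\pi}}\cdot\frac{e^{(a-x)y}+e^{-(a+x)y}}{2}.$$

For $x\in\Omega$, put $s=x/a$. The function $r_x$ is smallest at $y=a^{-1}\operatorname{artanh}s=\psi^{-1}(x)$, as Lemma II.1 predicts. The negative logarithm of its minimum is

$$\phi(x)=\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}{2}+\frac{a^2-x^2}{2}+\frac12\log(2\pi).\tag{III.1}$$

Two features are visible.

1. We have $\phi''(0)=a^{-2}-1$, so $\phi$ is not convex when $a>1$. Even so, $F_y'(x)=\psi^{-1}(x)-y$ has exactly one zero.
2. At $x=\pm a$, the penalty $\phi$ is infinite while $\Lambda^*(x)-x^2/2$ is finite. A proof of Theorem II.2 by conjugation therefore also has to match the two penalties on $\Omega$. Our proof works with (II.3) throughout.

## IV. Discussion

The table lists what each proof uses for each part of the theorem.

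| Step | Original proof [4] | Convex duality | This paper |
|---|---|---|---|
| $\psi$ is a gradient | Stein–Tweedie formula | $\psi=\nabla\Lambda$ | not needed |
| Injectivity | positive Jacobian, Rolle's theorem | positive Hessian, strict convexity | $e^t>1+t$ for $t\ne0$ |
| Global minimum, items 3 and 4 | chain rule, variation along lines | Fenchel duality, matching of penalties | the same inequality |
| Smoothness | double integral, inverse function theorem | covariance, inverse function theorem | covariance, inverse function theorem |
| Stationary point | chain rule | gradient of $\Lambda^*$ | the gradient vanishes at a minimum |

The smoothness step is shared with the duality proof, and the saving lies in the other rows. On $\Omega$, our central inequality (A.3) is equivalent to the Fenchel–Young inequality for $\Lambda$ with its equality case. We obtain it from a single expectation, without first showing that $\Lambda$ is differentiable, that its gradient is $\psi$, or that it is convex.

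Since global optimality no longer depends on a positive definite Jacobian, the same argument covers cases where $\psi$ is not injective. These include degenerate priors [4, Remark II.2] and the linear inverse problems studied by Gribonval and Machart [5]. The following statement, proved in Appendix C, is not needed for Theorem II.2.

**Proposition IV.1.** *Let $Y=\mathbf AX+B$, where $\mathbf A$ is any $m\times n$ matrix, $X$ has any law, and $B\sim\mathcal N(0,\mathbf I_m)$ is independent of $X$. Define $p_Y$, $P_y$ and $\psi$ by (II.1) with $p_B(y-\mathbf Az)$ in place of $p_B(y-z)$, assuming that every $P_y$ has a mean. Then there is a penalty $\phi$ such that, for every $y$, $\psi(y)$ is the only global minimizer of $x\mapsto\frac12\|y-\mathbf Ax\|^2+\phi(x)$.*

## V. Conclusion and perspectives

The MMSE denoiser solves a penalized least squares problem because the log-likelihood ratio of two observations is affine in the signal. The posterior average of this ratio is therefore its value at the posterior mean, and $e^t\geq1+t$ turns that identity into global optimality. Calculus is needed only for the assertions that themselves involve derivatives.

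The exponential-family noise models of [7] have the same affine structure. For other models, it would be interesting to know whether a nearly affine log-likelihood ratio makes the posterior mean an approximate minimizer, with a useful error bound.

## Appendix

### A. Proof of Lemma II.1

Fix $u\in\mathbb R^n$ and put $x=\psi(u)$. Let $\mathbb E_u$ denote expectation when $X$ has law $P_u$, and let $Z:=X-x$, so that $\mathbb E_uZ=0$. The measures $P_u$ and $P_X$ have the same null sets, so non-degeneracy gives

$$P_u\big(\langle h,Z\rangle\neq0\big)>0\qquad\text{for every }h\neq0.\tag{A.1}$$

Expanding the squares in (II.1) and (II.2), we find

$$r_x(y)\,dP_y(z)=e^{\langle y,z-x\rangle}\,(2\pi)^{-n/2}e^{(\|x\|^2-\|z\|^2)/2}\,dP_X(z).$$

Only the first factor on the right depends on $y$. Hence, for all $h\in\mathbb R^n$,

$$\frac{r_x(u+h)}{r_x(u)}\,dP_{u+h}(z)=e^{\langle h,z-x\rangle}\,dP_u(z).\tag{A.2}$$

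The two parts of the lemma come from integrating $1$ and $z-x$ against this identity.

*Part 1.* Let $h\neq0$. Integrating $1$, and using (A.1) together with $e^t>1+t$ for $t\neq0$, we get

$$\frac{r_x(u+h)}{r_x(u)}=\mathbb E_u\,e^{\langle h,Z\rangle}>1+\langle h,\mathbb E_uZ\rangle=1.$$

Thus $u$ is the only minimizer of $r_x$. In particular, $x$ determines $u$, so $\psi$ is injective.

*Part 2.* Integrating $z-x$ and dividing by the total mass just computed, we get

$$\psi(u+h)-\psi(u)=\frac{\mathbb E_u\big[Z\,e^{\langle h,Z\rangle}\big]}{\mathbb E_u\big[e^{\langle h,Z\rangle}\big]}.$$

For all $k,R\geq0$, the function $z\mapsto\|z-x\|^ke^{R\|z-x\|}p_B(u-z)$ is bounded, hence $P_X$-integrable. Both expectations can therefore be differentiated in $h$ under the integral sign to any order, so $\psi$ is $C^\infty$.

At $h=0$ the numerator is $0$ and the denominator is $1$, so the Jacobian of $\psi$ at $u$ is $\mathbb E_u[ZZ^T]$. It is invertible, since (A.1) gives $h^T\mathbb E_u[ZZ^T]h=\mathbb E_u[\langle h,Z\rangle^2]>0$ for $h\neq0$. As $u$ was arbitrary, the inverse function theorem (Remark II.1) applies. ∎

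### B. Proof of Theorem II.2

For $x\in\Omega$, definition (II.3) reads $e^{-\phi(x)}=r_x(\psi^{-1}(x))$. By part 1 of the lemma, $e^{-\phi(x)}\leq r_x(y)$, with equality exactly when $x=\psi(y)$. Taking logarithms,

$$\boxed{\ \tfrac12\|y-x\|^2+\phi(x)\ \geq\ -\log p_Y(y),\quad\text{with equality if and only if }x=\psi(y).\ }\tag{A.3}$$

This also holds for $x\notin\Omega$, where the left side is $+\infty$ and $x\neq\psi(y)$.

*Global minimizer.* The right side of (A.3) does not depend on $x$. So $\psi(y)$ is the only global minimizer of $F_y$, and $\operatorname{prox}_\phi=\psi$.

*Smoothness.* The function $p_Y$ is positive, and it is $C^\infty$ because every derivative of $p_B$ is bounded. By (II.3) and part 2 of the lemma, $\phi$ is $C^\infty$ on the open set $\Omega$. This is item 1.

*Stationary point.* Any point $x=\psi(u)$ of $\Omega$ minimizes $F_u$, so $\nabla F_u(x)=0$. Therefore

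$$\nabla F_y(x)=\nabla F_u(x)+u-y=u-y,$$

which vanishes exactly when $x=\psi(y)$. This completes item 2.

*Lower bound and normalization.* Taking $x=y$ in (A.3) gives item 3. As in [4], it follows that $C_\phi\leq\int p_Y=1$. Also $C_\phi>0$, because $e^{-\phi}$ is continuous and positive on the nonempty open set $\Omega$, and zero elsewhere. This is item 4.

Finally, under the prior $e^{-\phi}/C_\phi$, the posterior density given $y$ is proportional to $e^{-F_y}$. Its only maximizer is $\psi(y)$. ∎

### C. Proof of Proposition IV.1

Put $r_x(y):=p_Y(y)e^{\|y-\mathbf Ax\|^2/2}$, and let $x=\psi(u)$. The expansion in Appendix A gives (A.2) with exponent $\langle h,\mathbf A(z-x)\rangle$, which has mean zero under $P_u$. Integrating $e^t\geq1+t$ yields $r_x(u+h)\geq r_x(u)$. Thus every $u$ with $\psi(u)=x$ minimizes $r_x$.

Conversely, if $r_x(u+h)=r_x(u)$, the exponent vanishes $P_u$-almost surely. Then (A.2) gives $P_{u+h}=P_u$, and so $\psi(u+h)=x$.

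Define $\phi(x):=-\log\min_y r_x(y)$ on $\operatorname{Im}\psi$, and $\phi:=+\infty$ elsewhere. We have shown that $\frac12\|y-\mathbf Ax\|^2+\phi(x)\geq-\log p_Y(y)$, with equality exactly when $x=\psi(y)$. ∎
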